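# A Critical Actuator Distance for the Stabilization of Nonlinear Traffic Flow on Two Connected Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two congested roads in series, governed by the nonlinear Aw–Rascle–Zhang (ARZ) model with Greenshields relaxation. The inflow is constant, and a ramp meter acts at a distance $L_1$ downstream of the junction. The linearized model can be driven to its steady state in finite time for every $L_1$. We show that entropy solutions have instead an explicit critical distance $L_c$, which is finite exactly when a round trip on the incoming road amplifies high-frequency waves. If $L_1>L_c$, there are stop-and-go waves of arbitrarily small amplitude, with total variation of order one, that no input can damp while traffic stays congested and the incoming road stays near its steady state. Hence no feedback is locally stabilizing in $L^\infty$. If $L_1<L_c$, then for all data of small amplitude and finite total variation, an input computed from the data gives an entropy solution that converges exponentially. The case $L_1=L_c$ is left open.

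## I. Introduction

Stop-and-go oscillations on a congested freeway are commonly described by the ARZ model [1], [2], a pair of nonlinear hyperbolic partial differential equations (PDEs) for density and velocity. Its solutions develop shocks. Road networks are therefore modeled with weak solutions, coupled at the junctions through conservation laws [3].

Ramp metering for this model has mostly been designed on its linearization. Yu and Krstic [4] treated one segment by backstepping. Yu, Auriol and Krstic [5] stabilized two connected roads with a meter at their junction. They then showed that the meter can also be placed at the outlet [6], and an event-triggered version appears in [7]. Braun, Auriol and Brivadis [8] cover general underactuated linear networks. The network results assume dissipative boundary reflections, for the sake of robustness to delays [9]. If robustness is set aside, the linearized two-road system can be brought to its steady state from the outlet whatever the reflections and the lengths. This raises two questions. Can a meter control the traffic upstream of a junction when shocks are present? If so, from how far away?

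Existing nonlinear results do not answer them. Quasilinear backstepping [10] and predictive control [11] concern solutions without shocks. The feedback of [12] regulates a single ARZ shock. The stability theorems for entropy solutions in [13], [14] require dissipative boundary conditions. Ancona and Marson [15] and Ancona and Coclite [16] showed that attainable profiles are constrained by Oleinik-type inequalities, but constant states satisfy these constraints. The closest obstruction we know is due to Bressan and Coclite [17]. They found systems whose entropy solutions cannot be made constant in finite time, although data of small variation can still be stabilized asymptotically.

The contribution of this paper is a sharp obstruction to asymptotic stabilization itself. We identify a distance $L_c$, given in (8), such that the nonlinear system is locally stabilizable in $L^\infty$ from the outlet if $L_1<L_c$, and is not if $L_1>L_c$. Stabilizability is meant in the open-loop sense. The negative result therefore covers every feedback law, while the positive result provides an input that depends on the initial state.

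The mechanism is as follows. An acceleration wave that reaches the inlet is carried back to the junction by the vehicles. It is re-emitted there as a braking wave, multiplied by a gain $K$. To compensate, the meter must deliver an acceleration wave, and such waves spread as they travel. The meter can therefore cancel only a part $\eta$ of the gain, inversely proportional to $L_1$. If $K-\eta>1$, every braking wave of a sawtooth profile collapses into a shock. The meter can then neither flatten the teeth nor increase their number.

Section II presents the model and defines $L_c$. Section III studies the characteristics of entropy solutions. Section IV proves the obstruction, and Section V constructs the stabilizing input. Section VI evaluates $L_c$ on examples, and Section VII concludes.

## II. Problem Statement

As in [5], road 2 is the incoming road and road 1 is the outgoing road. Road $i$ has its own coordinate $x\in[0,L_i]$.

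### A. ARZ PDE model

Let $\rho_i$, $v_i$ and $q_i=\rho_iv_i$ be the density, velocity and flow. The pressure is $p_i(\rho)=v_m(\rho/\rho_{m,i})^{\gamma_i}$ with $\gamma_i>0$, and the equilibrium velocity is $v_m-p_i(\rho)$. Set
$$w_i=v_i+p_i(\rho_i),\qquad z_i=w_i-v_m .$$
With relaxation times $\tau_i>0$, the model of [5] reads
$$\partial_t\rho_i+\partial_xq_i=0,\qquad \partial_t(\rho_iz_i)+\partial_x(q_iz_i)=-\frac{\rho_iz_i}{\tau_i}.\tag{1}$$
Its characteristic speeds are $v-\gamma_ip_i(\rho)$ and $v$. A state is *congested* if $0<v<\gamma_ip_i(\rho)$.

### B. Boundary conditions

The inflow is constant, the junction conserves $q$ and $w$, and the input $U$ acts at the outlet:
$$q_2(0,t)=q^\star,\qquad (q_2,z_2)(L_2,t)=(q_1,z_1)(0,t),\qquad q_1(L_1,t)=q^\star+U(t).\tag{2}$$

On each road, vehicles are labeled by a Lipschitz function $n(x,t)$ with $n_t=q$ and $n_x=-\rho$. An *entropy solution* is a weak solution of (1)–(2) with the following properties on bounded time intervals.

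1. It takes values in a compact set of congested states.
2. It has bounded variation (BV) in $(x,t)$ outside every neighborhood of the outlet.
3. Along almost every vehicle trajectory $n=\text{const}$, the velocity has no upward jump.

The third property is the Lax condition, since contact discontinuities preserve $v$ and admissible shocks make vehicles brake. The outlet flow is understood as a weak trace. We use the standard trace and slicing properties of BV functions [18].

### C. Steady states and Riemann coordinates

Fix congested steady states with $z_i^\star=0$ and $\rho_i^\star v_i^\star=q^\star$. Define
$$P_i=\gamma_ip_i(\rho_i^\star),\qquad \mu_i=P_i-v_i^\star>0,\qquad b_i=\frac{(1+\gamma_i)L_i}{\mu_i^2}.\tag{3}$$
The amplitudes of a solution are
$$A_i(t)=\operatorname*{ess\,sup}_x\big(|v_i-v_i^\star|+|z_i|\big),\qquad A=A_1+A_2 .$$

In the Riemann coordinates $(v,z)$, the flow is strictly increasing in $v$ on the congested range. At the steady state, $\partial_vq=\rho_i^\star\mu_i/P_i$ and $\partial_zq=q^\star/P_i$. Write $(v_{\rm in},z_{\rm in})$ for the trace at the inlet, $(v_J,z_J)$ for the trace of road 2 at the junction, and $y=v_1(0,\cdot)$. Near the steady state, the inlet and junction conditions become
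$$z_{\rm in}=Z(v_{\rm in}),\qquad v_J=F(y,z_J),\qquad z_1(0,\cdot)=z_J.\tag{4}$$
The functions $Z$ and $F$ are smooth. Their derivatives at the steady state are
$$Z'=-\frac{\mu_2}{v_2^\star},\qquad F_v=\frac{\rho_1^\star\mu_1P_2}{\rho_2^\star\mu_2P_1},\qquad F_z=\frac{v_2^\star}{\mu_2}\Big(\frac{P_2}{P_1}-1\Big).\tag{5}$$

### D. Control objective and critical distance

**Definition 1.** The steady state is *stabilizable* if, for every $r>0$, all BV data with sufficiently small $A(0)$ admit an input and a global entropy solution that satisfies $A\le r$ and converges to the steady state in $L^1$.

Any feedback that makes the steady state locally asymptotically stable in $L^\infty$, within the class of entropy solutions, provides such inputs.

Let $E=\exp(-L_2/(\tau_2v_2^\star))$ and $\lambda=E\mu_2/v_2^\star$. A round trip on road 2 multiplies a high-frequency wave of the linearized model by $-K$, where
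$$K=\lambda F_z=E\Big(\frac{P_2}{P_1}-1\Big)>-1.\tag{6}$$
We also set
$$\eta=\frac{F_vb_2}{b_1}=\frac{G_1L_2}{G_2L_1},\qquad G_i=\frac{\rho_i^\star\mu_i^3}{(1+\gamma_i)P_i}.\tag{7}$$
The critical distance is
$$L_c=\frac{G_1}{G_2}\,\frac{L_2}{K-1}\quad\text{if }K>1,\qquad L_c=\infty\quad\text{if }K\le1.\tag{8}$$
Thus $L_1>L_c$ means $K>1+\eta$, and $L_1<L_c$ means $K<1+\eta$.

## III. Characteristics of Entropy Solutions

We use the Lagrangian form of the ARZ model [19], in which $w$ may be rough in the label but is smooth in time. The arguments adapt the generalized characteristics of Dafermos [20] and the Lax–Hopf variational principle. We work on one road and drop its index. Relations between traces hold almost everywhere.

### A. Variational description

The map $(x,t)\mapsto(n,t)$ is locally bi-Lipschitz from $(0,L)\times(0,\infty)$ onto an open set $\Omega$. Let $X(n,t)$ be the position of vehicle $n$. Testing the second equation of (1) with functions of $(n,t)$ gives $\partial_tz=-z/\tau$ at fixed $n$. Hence
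$$w(n,t)=v_m+z^0(n)e^{-t/\tau},\qquad X_t=v,\qquad X_n=-S(w-v),\tag{9}$$
where $S=1/p^{-1}$ is decreasing and strictly convex. The first formula defines $w$ for all $(n,t)$ if we put $z^0=0$ for unused labels.

For $a>0$, let $\Lambda(a)=-\min_{h>0}(ah+S(h))$. Then
$$av-S(w-v)\le aw+\Lambda(a),\tag{10}$$
with equality exactly when $a=-S'(w-v)$, that is, when $v=w+\Lambda'(a)$. The *action* of a Lipschitz curve $t=\zeta(n)$ whose slope has a positive lower bound is
$$W[\zeta]=\int\big(\zeta'w(n,\zeta)+\Lambda(\zeta')\big)\,dn .$$
Its *extremals* are the solutions of
$$\xi'=-S'(w(n,\xi)-\nu),\qquad \nu'=-\xi'\,z(n,\xi)/\tau .\tag{11}$$
This system is measurable in $n$ and locally Lipschitz in $(\xi,\nu)$, so its Cauchy problem has a unique solution. Along an extremal the integrand of $W$ is $\nu\xi'-S(w-\nu)$. On a label interval $[m,n]$, the first variation formula is
$$W[\zeta]-W[\xi]=\big[\nu(\zeta-\xi)\big]_m^n+O\big(\|\zeta-\xi\|_{W^{1,\infty}}^2\big).\tag{12}$$

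A *characteristic* is an extremal along which the increments of $X$ equal the action. Along it,
$$\frac{dx}{dt}=\nu-\gamma p(\rho),\qquad \frac{dn}{dt}=\gamma\rho\,p(\rho),\qquad \rho=\frac1{S(w-\nu)}.\tag{13}$$

**Lemma 1.** *Consider an entropy solution.*

*(a) Along a curve that lies in $\Omega$ except possibly for its ends, the increment of $X$ is at most the action.*

*(b) Every $(x,t)$ with $0\le x<L$ and $t>0$ is the end of a characteristic whose starting point, called its foot, lies on $\{x=L\}$ or $\{t=0\}$. For almost every interior point, and almost every point of $\{x=0\}$, it can be chosen with final value $\nu=v(x,t)$.*

*(c) At a point of a characteristic other than its ends, $X(n,\cdot)$ is differentiable with derivative $\nu$. Two characteristics that meet at such a point of both coincide.*

*Proof.* Take $v(n,\cdot)$ left-continuous. The chain rule holds along almost every translate $\zeta-h$ of a curve. Letting $h\downarrow0$ in its integrated form gives
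$$\frac{d}{dn}X(n,\zeta(n))=\zeta'v-S(w-v).\tag{14}$$
Together with (10), this proves (a).

Put $a(n,t)=-S'(w-v)$. By the entropy condition, $a(n,\cdot)$ is left-continuous and upper semicontinuous for almost every $n$. In a small box around a point of $\Omega$, the functions
$$a_k(n,t)=\sup_s\big(a(n,s)-k|t-s|\big)$$
are Lipschitz in $t$ and decrease to $a$. The backward solutions of $\xi_k'=a_k(n,\xi_k)$ from that point therefore increase to a curve $\xi$. For $k\ge j$ we have
$$a(n,\xi_k)\le\xi_k'\le a_j(n,\xi_k).$$
Let $k\to\infty$, using left-continuity, and then let $j\to\infty$. This gives $\xi'=a(n,\xi)$.

By (10) and (14), the increments of $X$ along $\xi$ equal the action. By (a), $\xi$ is a local minimizer of $W$. It thus solves the Euler–Lagrange equations (11), with $\nu=v$ almost everywhere on it. Since traffic is congested, (13) shows that the construction continues backward until $x=L$ or $t=0$.

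Now perturb a characteristic on a short interval before a label $n$. By (a) and (12),
$$X(n,\xi(n)+h)\le X(n,\xi(n))+\nu(n)h+O(h^2)$$
for both signs of $h$. So $\nu=v$ at an end where $X(n,\cdot)$ is differentiable. Perturbing after $n$ gives the reverse inequality. This proves the first part of (c), and uniqueness for (11) gives the second.

Characteristics ending on $\{x=0\}$ are obtained as limits of those ending at interior points. For almost every $t$, these points can be chosen so that $v$ converges to its trace. ∎

### B. Spreading of characteristics

From now on $r$ is small. The constants $c,C>0$ and those in $O(r)$ do not depend on $r$ or on the solution. The symbol $\delta$ denotes a barred quantity minus the unbarred one. Put
$$B=S''(p(\rho^\star))=\frac{1+\gamma}{\rho^\star P^2},\qquad \ell=\frac{\rho^\star PL}{\mu},\qquad\text{so that}\quad b=\frac{P}{\mu}B\ell .$$
By (13), a characteristic with $z,\ \nu-v^\star=O(r)$ crosses the road in time $L/\mu+O(r)$, over a label interval of length $\ell+O(r)$.

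**Lemma 2.** *Let two extremals satisfy $z,\ \nu-v^\star=O(r)$ on a common label interval of length at most $2\ell$. For $m,n$ in this interval and $D=|\delta\xi(m)|+|\delta\nu(m)|$,*
$$\begin{aligned}\delta\nu(n)&=\delta\nu(m)+O(r)|n-m|D,\\ \delta\xi(n)&=\delta\xi(m)+B(n-m)\,\delta\nu(m)+O(r)|n-m|D.\end{aligned}\tag{15}$$
*Suppose that they meet an end of the road, where $q=q^\star+O(r)$, at times $t\le\bar t$ and with values $\omega,\bar\omega$ of $\nu$. At the nearest common label,*
$$\delta\xi=\big(\mu/P+O(r)\big)\delta t,\qquad \delta\nu=\delta\omega+O(r)\delta t.\tag{16}$$

*Proof.* Since $w_t=-z/\tau$, subtracting the two systems (11) gives
$$\delta\xi'=(B+O(r))\delta\nu+O(r)\delta\xi,\qquad \delta\nu'=O(r)(|\delta\xi|+|\delta\nu|).$$
Gronwall's lemma yields (15). The two boundary labels differ by $(q^\star+O(r))\delta t$. Between them, $\xi'=1/(\rho^\star P)+O(r)$ and $\nu'=O(r)$. As $1-v^\star/P=\mu/P$, we obtain (16). ∎

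No derivative of $z^0$ enters these estimates. They give an Oleinik inequality whose constant is sharp as $r\to0$.

**Lemma 3.** *Assume that $z=O(r)$ on the road and that $v(0,\cdot)=v^\star+O(r)$. Then, for $2L/\mu\le t<\bar t$,*
$$v(0,\bar t)-v(0,t)\le(1+Cr)\,\frac{\bar t-t}{b}.\tag{17}$$

*Proof.* It suffices to treat $\bar t-t\le r$. The characteristics ending at the two points have $\nu=v^\star+O(r)$ by (11). They share a label interval of length $\ell+O(r)$, on which $\delta\xi\ge0$ by Lemma 1(c). Apply (15) backward from the last common label $m$. This gives
$$B\ell\,\delta\nu(m)\le(1+Cr)\,\delta\xi(m),$$
and (16) gives (17). ∎

Lemma 3 requires no smallness of the input, nor of $v$ inside the road.

### C. Location of the feet

Given $\theta\in(0,1)$, call an open time interval *steep* if
$$v(L,\bar t)-v(L,t)\le-(1+\theta)\frac{\bar t-t}{b}\quad\text{for }t<\bar t\text{ in it}.$$

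**Lemma 4.** *Assume that the amplitude on the road is at most $r$. Consider a characteristic whose foot is not the corner $(L,0)$.*

*(a) The value of $\nu$ at the foot lies between the essential lower and upper limits there of the boundary or initial values of $v$.*

*(b) If it ends on $\{x=0\}$ and $r$ is small in terms of $\theta$, its foot does not lie in a steep interval of $\{x=L\}$.*

*Proof.* Near the foot, whose label is $m_0$, write the boundary of $\Omega$ as $t=\beta(n)$. We have $\beta'=1/q$ on $\{x=L\}$ and $\beta'=0$ on $\{t=0\}$. In both cases
$$\frac{d}{dn}X(n,\beta(n))=v\beta'-S(w-v),$$
and the boundary is transversal to the extremals.

Keep the end of the characteristic fixed and vary the final value of $\nu$. By (15), for each $m$ near $m_0$ we obtain an extremal $\xi_m$ from $(m,\beta(m))$ to that end, with Lipschitz dependence on $m$. It stays in $\Omega$, because $X$ decreases along it by (14). Let $\hat\nu(m)$ be its initial value of $\nu$. By Lemma 1(a), the function
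$$\Phi(m)=X(m,\beta(m))+W[\xi_m]$$
has a minimum at $m_0$.

For $m<\bar m$, apply (12) to the common part of $\xi_m$ and $\xi_{\bar m}$, and subtract the action of $\xi_m$ on $[m,\bar m]$. This gives
$$W[\xi_{\bar m}]-W[\xi_m]=\int_m^{\bar m}\big(S(w-\hat\nu)-\hat\nu\beta'\big)dn+O(|\bar m-m|^2),$$
with $w$ evaluated on the boundary. Hence $\Phi$ is Lipschitz and
$$\Phi'=(v-\hat\nu)\Big(\beta'-\frac1{\rho^\star P}+O(r)\Big).\tag{18}$$
The last factor is positive on $\{x=L\}$ and negative on $\{t=0\}$. So $v-\hat\nu$ cannot have one strict sign near $m_0$, which proves (a).

In case (b), (15) and (16) give $\delta\hat\nu=-(1+O(r))\delta t/b$ along the boundary. On a steep interval, $v-\hat\nu$ is then strictly decreasing near $m_0$. It is therefore positive just before $m_0$ or negative just after $m_0$. By (18), either case contradicts minimality. ∎

### D. Transmission from the inlet to the junction

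Assume $A_2\le r$. Once the initial vehicles have left road 2, the vehicle reaching the junction at time $t$ entered at a time $\varphi(t)=t-L_2/v_2^\star+O(r)$. Moreover $\varphi'=q_2(L_2,\cdot)/q^\star=1+O(r)$. By (4) and (9),
$$z_J(t)=e^{-(t-\varphi(t))/\tau_2}Z\big(v_{\rm in}(\varphi(t))\big).\tag{19}$$
For increments between $t<\bar t$, it follows that
$$\delta z_J=-(\lambda+O(r))\,\delta(v_{\rm in}\circ\varphi)+O(r)\delta t.\tag{20}$$
The junction condition gives
$$\delta v_J=(F_v+O(r))\,\delta y+(F_z+O(r))\,\delta z_J.\tag{21}$$

## IV. Obstruction Beyond the Critical Distance

For an integer $N$ and a slope $\Gamma>0$, let road 1 start at its steady state and let road 2 start from the sawtooth
$$v_2(x,0)-v_2^\star=z_2(x,0)=\frac{\Gamma L_2}{N}\Big\{\frac{Nx}{L_2}\Big\},\tag{22}$$
where $\{\cdot\}$ is the fractional part. The amplitude is $2\Gamma L_2/N$, and the total variation is bounded independently of $N$.

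**Theorem 1.** *Let $L_1>L_c$. There are $\Gamma,r_0,c>0$ such that the following holds for all large $N$ and every input $U$. Every global entropy solution with data (22) and $\sup_tA_2(t)\le r_0$ satisfies*
$$\int_0^{L_2}|z_2(x,t)|\,dx\ \ge\ \frac cN\qquad\text{for almost every }t\ge 2L_2/v_2^\star.\tag{23}$$
*In particular, the steady state is not stabilizable.*

*Proof.* Since $K>1+\eta$, we can fix $\theta\in(0,1)$ with
$$K(1-\theta)-\eta>1+2\theta.$$
We will take $\Gamma$ large and $r=r_0$ small, independently of $N$. Steep intervals refer to $v_J$. Call an open interval *rising* if $\delta v_{\rm in}\ge(1-\theta)\delta t/b_2$ for $t<\bar t$ in it.

*Step 1: what the meter can deliver.* A congested state is determined by $(q,z)$, so the junction condition forces $y=v_1^\star+O(r)$. By (9), $z_1=O(r)$ on all of road 1. Extend the solution on road 1 to negative times by its steady state. Lemma 3 then gives, whatever the input,
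$$\delta y\le(1+Cr)\,\delta t/b_1\qquad\text{for }0<t<\bar t.\tag{24}$$

*Step 2: rising intervals produce steep intervals.* Let $\varphi(t)$ and $\varphi(\bar t)$ belong to the same rising interval. Since $F_v,F_z>0$, relations (20), (21) and (24) give
$$\delta v_J\le\big(\eta-K(1-\theta)+Cr\big)\frac{\delta t}{b_2}\le-(1+\theta)\frac{\delta t}{b_2}.$$
So the vehicles that enter during a rising interval reach the junction during a steep interval.

Let $s_1$ be the time at which the last initial vehicle leaves road 2. While the vehicles of one tooth of (22) are leaving, (9) gives $\delta z_J\le(-c\Gamma+Cr)\delta t$. For $\Gamma$ large, (21) and (24) show that $[0,s_1)$ consists of $N$ half-open intervals with steep interiors.

*Step 3: a common foot produces a rising interval.* For almost every $t$, choose a characteristic on road 2 that ends at the inlet at time $t$ with $\nu=v_{\rm in}(t)$. Order the possible feet by going along $\{t=0\}$ from the inlet to the junction, and then up $\{x=L_2\}$. By Lemma 1(c), the foot is a nondecreasing function of $t$. Hence the times whose foot is a given point form an interval, up to a null set. So do the times whose foot lies in a given open tooth of (22).

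Take $t<\bar t$ in such an interval, and let $m$ be the first common label of the two characteristics.

- If the feet coincide, then $\delta\xi(m)=0$. Since $\delta\xi>0$ at the inlet, (15) forces $\delta\nu(m)>0$.
- If the feet are points $x<\bar x$ of one tooth, Lemma 4(a) gives $\delta\nu(m)=(\Gamma+O(r))\delta x$, while $0\le\delta\xi(m)\le C\delta x$.

In both cases $0\le\delta\xi(m)\le(C/\Gamma)\,\delta\nu(m)$. The common label interval has length at most $\ell+Cr$. At its end, (15) gives
$$\delta\xi\le(B\ell+C/\Gamma+Cr)\,\delta\nu .$$
By (16), the interval is rising when $\Gamma$ is large and $r$ is small.

*Step 4: the number of teeth cannot grow.* Put $s_0=0$ and $t_{-1}=0$. For $j\ge0$, let $t_j$ be the supremum of the inlet times whose foot strictly precedes $(L_2,s_j)$. Let $s_{j+2}$ be the time at which the vehicle entering at $t_j$ reaches the junction. Both sequences are nondecreasing, and
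$$t_j=s_j+\frac{L_2}{\mu_2}+O(r),\qquad s_{j+2}=t_j+\frac{L_2}{v_2^\star}+O(r).\tag{25}$$
We prove the following statements, in which empty intervals are allowed.

- $(\mathrm S_j)$, $j\ge1$: $[s_{j-1},s_j)$ is a union of at most $2N$ half-open intervals with steep interiors.
- $(\mathrm R_j)$, $j\ge0$: up to a null set, $(t_{j-1},t_j)$ is a union of at most $2N$ rising intervals.

Step 2 gives $(\mathrm S_1)$. Step 3 gives $(\mathrm R_0)$, since there are $N$ open teeth and $N-1$ points between them.

Assume $(\mathrm S_j)$. The times in $(t_{j-1},t_j)$ have their feet in $[s_{j-1},s_j)$. By Lemma 4(b), these feet are among the left endpoints of the steep intervals, of which there are at most $2N$. Step 3 gives $(\mathrm R_j)$. By Step 2, $(\mathrm R_j)$ implies $(\mathrm S_{j+2})$. All the statements follow by induction.

*Step 5: the lower bound.* Let $t\ge2L_2/v_2^\star$. The vehicles on road 2 entered during $[\varphi(t),t]$, which has length $L_2/v_2^\star+O(r)$. By (25),
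$$t_{j+2}-t_j=L_2/v_2^\star+L_2/\mu_2+O(r).$$
So $t_j\to\infty$, and the window meets at most three of the intervals $(t_{j-1},t_j)$. Up to a null set, it is a disjoint union of at most $6N$ rising intervals $I_k$.

On each $I_k$, the function $z_{\rm in}=Z(v_{\rm in})$ decreases at a rate at least $c$, so $\int_{I_k}|z_{\rm in}|\ge c|I_k|^2$. By (9) and the Cauchy–Schwarz inequality,
$$\int_0^{L_2}|z_2(x,t)|\,dx\ge c\int_{\varphi(t)}^t|z_{\rm in}|\ge c\sum_k|I_k|^2\ge\frac cN .$$
This is (23). Since $A(0)\to0$ as $N\to\infty$, Definition 1 fails for $r=r_0$. ∎

The proof never uses the outlet condition. Further roads or actuators beyond the outlet therefore cannot remove the obstruction.

## V. Control Design Below the Critical Distance

We first select a junction velocity $y$ that stabilizes road 2 and satisfies (17) with a margin. We then recover the input by solving road 1 from the junction to the outlet. Prescribing a remote trace in this way is a known technique for solutions without shocks [11], and for entropy solutions it is close to the backward constructions of [15], [16]. Let
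$$M(t)=\int_0^{L_2}(\rho_2(x,t)-\rho_2^\star)\,dx$$
be the excess number of vehicles on road 2.

### A. Existence on bounded time intervals

At a node (inlet, junction or outlet), the *incoming* variables are $v$ at $x=0$ and $z$ at $x=L_i$. The *outgoing* variables are $z$ at $x=0$ and $v$ at $x=L_i$.

**Lemma 5.** *Consider road 2 or both roads. At each node, prescribe the outgoing variables as smooth functions of the incoming ones, of $M(t)$, and of a given Lipschitz function $g(t)$. Assume that the steady state satisfies these conditions when $g=0$. Let $T>0$. For BV data with $a_0=A(0)+\sup|g|$ small enough, there is an entropy solution on $[0,T]$ with $A\le C_Ta_0$ and a BV state at time $T$. The threshold and $C_T$ do not depend on the total variation.*

*Proof.* We use front tracking [21] with a splitting step $\Delta$. Let $\bar c$ bound the wave speeds near the steady state. By iteration, it suffices to treat a fixed short time $d<\min L_i/\bar c$.

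Approximate the data by step functions. A Riemann problem is solved by a 1-wave, across which only $v$ changes, and a contact, across which only $z$ changes. Split each newly created upward jump of $v$ into fronts of size at most $\Delta$. Move all fronts at their Rankine–Hugoniot speeds.

A 1-front and a contact cross without changing their jumps of $v$ and $z$. Contacts never meet. Colliding 1-fronts merge, and upward jumps remain of size at most $\Delta$. At the times $j\Delta$, subtract $\Delta z/\tau$ from both $v$ and $z$, which preserves $\rho$, and update $M$ and $g$. Whenever the arguments of a boundary condition change, emit the fronts that restore it.

Interactions create no new values of $v$ or $z$, and a front born at a node cannot cross its road before time $d$. So the incoming variables differ from their steady values by $O(a_0+d\sup A)$. The same holds for $M$, and hence for the outgoing variables. For $d$ small, this gives $A\le Ca_0$. Each front meets a node at most once, so the number of fronts stays finite.

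Let $\mathcal V$ be the weighted sum of the front sizes. The weight is a large constant for fronts within distance $\bar c(d-t)$ of the node they approach, and is $1$ otherwise. Motion and interactions do not increase $\mathcal V$. A front hitting a node decreases $\mathcal V$ by at least its size, because the emitted fronts have weight $1$. A splitting step adds at most $C\Delta(1+\mathcal V)$. Thus the variation in $x$, and the variation in $t$ of the boundary values, are bounded independently of $\Delta$.

By Helly's theorem, a subsequence converges to a BV weak solution, and its boundary values converge too. Passing to the limit in the weak formulation shows that the limiting boundary values have the same fluxes $(q,qz)$ as the traces of the limit. Since these fluxes determine the state, the boundary conditions hold.

For admissibility, choose $H(s,w)$ with $H_s=w-p(1/s)$, which is strictly convex in $s=1/\rho$. Consider the entropy production
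$$\partial_t(\rho H)+\partial_x(qH-v^2/2).$$
It vanishes on contacts. On a 1-front it has the sign of the jump of $v$ and is cubic in that jump. Upward fronts thus contribute $O(\Delta^2)$, and the splitting steps contribute a bounded function in the limit. The jump part of the production is therefore nonpositive for the limit. The Rankine–Hugoniot conditions make every jump of $v$ a 1-wave, so every such jump is downward. ∎

### B. Stabilizing input at the outlet

**Theorem 2.** *Let $L_1<L_c$. There are $a_*,C,\sigma>0$ such that every BV initial state with $A(0)\le a_*$ admits an input $U$ and a global entropy solution with*
$$A(t)+|U(t)|\le Ce^{-\sigma t}A(0)\quad\text{for almost every }t\ge0.\tag{26}$$
*The constants do not depend on the total variation of the data.*

*Proof.* Since $-1<K<1+\eta$, there is $\eta'\in[0,\eta)$ with $|K-\eta'|<1$.

*Step 1: choice of the junction velocity.* Put $T_0=2(L_2/\mu_2+L_2/v_2^\star)$ and $T_1=T_0+2L_1/\mu_1$. Lemma 5, with (4) and $v_1(L_1,t)=v_1^\star$, gives a preliminary solution on $[0,T_1]$ with $A\le CA(0)$. Choose a characteristic $\xi_0$ of road 1 that ends at $(0,T_1)$. Its foot is on the outlet, and its final value of $\nu$ is $\omega_0=v_1^\star+O(A(0))$.

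For $t>T_1$, continue the solution on road 2 alone, with $z_{\rm in}=Z(v_{\rm in})$ and $v_J=F(y,z_J)$, where
$$y(t)=v_1^\star+\frac1{F_v}\Big(-\frac{\eta'}{\lambda}z_J(t)+\frac{M(t)}{\tau_2\rho_2^\star}\Big)-g(t),\qquad g(t)=C_0A(0)e^{-(t-T_1)}.\tag{27}$$
Just after $T_1$, the values of $z_J$ and $M$ are bounded by $CA_2(T_1)$. We can therefore fix $C_0$ so that $y(T_1+)\le\omega_0$.

*Step 2: decay on road 2.* Define
$$\psi(x,t)=v_2(x,t)-v_2^\star-\frac1{\tau_2\rho_2^\star}\int_0^x(\rho_2-\rho_2^\star)\,dx',\qquad Y(t)=\operatorname*{ess\,sup}_x|\psi|.$$
To first order, $\psi$ is the backstepping variable of [4], [5]. Its integral term equals $\tau_2^{-1}\big(x+(n(x,t)-n(0,t))/\rho_2^\star\big)$, sign included. Along a characteristic, with $\nu$ in place of $v_2$, equations (11) and (13) give
$$\tau_2\frac{d\psi}{dt}=p_2(\rho_2^\star)-p_2(\rho)+\gamma_2p_2(\rho)\Big(\frac{\rho}{\rho_2^\star}-1\Big)=O\big(|\rho-\rho_2^\star|^2\big).\tag{28}$$
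By (27),
$$\psi(L_2,t)=\frac{K-\eta'}{\lambda}z_J(t)+O(A_2^2+g).\tag{29}$$

Write $[f](t)$ for the essential supremum of $f$ on $[t-T_0,t]$, and suppose that $A_2\le r$ up to a time $t\ge T_1+T_0$. By (19), $|z_J|\le(\lambda+Cr)|\psi(0,\varphi(\cdot))|$. Lemma 4(a), (28) and (29) then give
$$Y(t)\le\big(|K-\eta'|+Cr\big)[Y](t)+Cr[A_2](t)+C[g](t).$$
By (4) and (9), $|z_2|\le C[Y]$. The definition of $\psi$ also gives
$$|\rho_2-\rho_2^\star|\le C\Big(|\psi|+|z_2|+\int_0^x|\rho_2-\rho_2^\star|\,dx'\Big),$$
so $A_2\le C[Y]$ by Gronwall's lemma. For $r$ small we obtain, with a fixed $\vartheta<1$,
$$Y(t)\le\vartheta\operatorname*{ess\,sup}_{[t-2T_0,\,t]}Y+CA(0)e^{-t},\qquad t\ge T_1+2T_0 .$$
Before that time, Lemma 5 gives $Y\le CA(0)$. Choose $\sigma\in(0,1)$ with $\vartheta e^{2\sigma T_0}<1$, multiply by $e^{\sigma t}$ and take suprema. This yields
$$A_2(t)\le Ce^{-\sigma t}A(0).\tag{30}$$
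For $A(0)$ small, (30) allows Lemma 5 to be applied on successive unit intervals with $A_2\le r$. The solution on road 2 is therefore global.

*Step 3: the chosen velocity rises slowly enough.* Lemma 3 on road 2 and (20) give
$$-\delta z_J\le(\lambda/b_2+Cr)\,\delta t\qquad\text{for }T_1<t<\bar t.$$
The functions $M$ and $g$ have Lipschitz constants $O(r)$. Since $\eta'<\eta=F_vb_2/b_1$, there is a fixed $\theta\in(0,1)$ such that, for $r$ small,
$$\delta y\le\Big(\frac{\eta'}{F_vb_2}+Cr\Big)\delta t\le(1-\theta)\frac{\delta t}{b_1}.\tag{31}$$
In particular, $y$ and $z_J$ are locally BV, and all jumps of $y$ are downward.

*Step 4: construction on road 1.* The flow $q_2(L_2,\cdot)$ determines the time $\alpha(n)$ at which vehicle $n$ enters road 1. Together with $z_J$, it determines $w(n,t)$ on that road.

Complete the graph of $y$ with vertical segments at its jumps, starting from $(T_1,\omega_0)$. Parametrize the resulting curve $(t,\omega)$ by $u=t-b_1\omega$. By (31), $\delta u$ is comparable to $\delta t+|\delta\omega|$. For each $u$, solve (11) backward from the entry point at time $t(u)$, with $\nu=\omega(u)$, over a label length $(1+\theta/2)\ell$. On this extremal $\xi_u$, define $X_u$ by
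$$X_u'=\nu\xi_u'-S(w-\nu),\qquad X_u=0\text{ at the entry point}.$$
The first of these extremals is $\xi_0$. At the far end of each one, $X_u>L_1$.

Take $u<\bar u$ close, and let $n$ be the entry label for $u$. By (16) and (31),
$$B\ell\,\delta\nu(n)\le(1-\theta+Cr)\,\delta\xi(n).$$
Apply (15) at a common label $n-k$. If $\delta\nu(n)\ge0$, it gives $\delta\xi(n-k)\ge\frac\theta4\delta\xi(n)$. If $\delta\nu(n)<0$, it gives $\delta\xi(n-k)\ge\frac12\delta\xi(n)+\frac12Bk|\delta\nu(n)|$. In both cases
$$ck\,\delta u\le\delta\xi(n-k)\le C\delta u,\qquad |\delta\nu(n-k)|\le C\delta u.\tag{32}$$
So the extremals do not cross, and $(n,u)\mapsto(n,\xi_u(n))$ is locally bi-Lipschitz away from the entry.

Between the two entry labels we have $y\alpha'=S(w-y)$, by the definition of $F$, and $y=\omega(u)+O(\delta u)$. Integrating over these labels gives $\delta X(n)=\omega(u)\,\delta\xi(n)+O(\delta u^2)$. By (12),
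$$\delta X=\nu\,\delta\xi+O(\delta u^2)$$
at all common labels. Hence $X(n,\xi_u(n))=X_u(n)$ defines a function with $X_t=\nu$ and $X_n=-S(w-\nu)$. It continues each trajectory, from $\xi_0$ or from the entry, up to the outlet.

Keep the preliminary solution before $\xi_0$, and use the new function $X$ after it. The result is continuous and satisfies (9), so it defines a weak solution of (1) on road 1. In the new region $v$ is locally Lipschitz, and by Lemma 1(c) it does not jump across $\xi_0$. The entropy condition therefore holds. By (32), the variation of $v$ along each new trajectory is bounded. Since $v_n=-\partial_tS(w-v)$ and $z_J$ is locally BV, the solution is BV on bounded time intervals. Its trace at the junction is $(y,z_J)$, so (4) holds.

Finally, set $U=q_1(L_1,\cdot)-q^\star$. Each extremal has bounded duration, and along it $\nu$ varies by at most $C\sup|z|$. Thus (26) follows from (9), (27) and (30). ∎

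### C. Comparison with the linearized model and with junction metering

The critical distance disappears if the model is linearized, or if the meter is at the junction.

**Proposition 1.** *Let the parameters be arbitrary.*

*(a) The linearization of (1)–(2) can be steered from any bounded initial state to zero in a fixed finite time, with $A(t)\le CA(0)$.*

*(b) Place the meter at the junction as in [5], so that $q_1(0,t)=q_2(L_2,t)+U(t)$ and $q_1(L_1,t)=q^\star$. Then the conclusion of Theorem 2 holds for the nonlinear model.*

*Proof.* (a) In the linearized model, $y(t)$ equals $v_1(L_1,t-L_1/\mu_1)$ minus an integral of $z_1$. Moreover, $z_1$ depends only on $z_J$ and the initial data. Any bounded $y$ is therefore attainable after $T_1$. Use (27) with $\eta'=K$ and $g=0$. The linear versions of (28) and (29) are $\psi_t=\mu_2\psi_x$ and $\psi(L_2,t)=0$. Thus $\psi$, $z_2$, $\rho_2-\rho_2^\star$, $y-v_1^\star$, $z_1$ and $v_1-v_1^\star$ vanish in turn, each after a fixed time.

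(b) Impose $v_J=v_2^\star+M/(\tau_2\rho_2^\star)$, and let $U$ be the difference of the two flows at the junction. Lemma 5 applies. Now $\psi(L_2,t)=0$, so Step 2 above gives (30). On road 1, the outlet condition gives $|v_1-v_1^\star|\le C|z_1|$ at $x=L_1$. By (9), (11) and Lemma 4(a), after a fixed time $A_1(t)$ is bounded by a multiple of $\sup|z_J|$ over a bounded past window. The same continuation argument then gives (26). ∎

## VI. Numerical Examples

We evaluate (8) for $v_m=30$ m/s, $\tau_2=120$ s and $L_2=200$ m. The values are illustrative and are not calibrated on traffic data.

| $\gamma_1$ | $\gamma_2$ | $v_1^\star$ (m/s) | $v_2^\star$ (m/s) | $K$ | $L_c$ |
|---|---|---|---|---|---|
| $3$ | $3$ | $21$ | $6$ | $1.26$ | $0.44$ m |
| $1/4$ | $1$ | $2$ | $12$ | $1.37$ | $7.8$ km |

The first row has $\rho_{m,2}/\rho_{m,1}\approx2.5$, which corresponds to a drop from five lanes to two. Its critical distance is shorter than a vehicle. Of the two meter positions studied in [6], only the junction can then stabilize the nonlinear traffic. In the second row, a meter several kilometers away still suffices.

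When $\gamma_1=\gamma_2=\gamma$, congestion implies $P_2/P_1<1+\gamma$, and hence $K<\gamma$. A finite critical distance then requires $\gamma>1$. It always requires amplifying reflections, which the dissipativity assumptions of [5], [6] exclude.

## VII. Concluding Remarks

For two congested ARZ roads with constant inflow, we have determined when an outlet meter can stabilize entropy solutions locally in $L^\infty$, except at the single length $L_1=L_c$. The threshold depends on the curvature of the fundamental diagrams and cannot be read from the linearized model.

The data of Theorem 1 are small in amplitude but not in total variation, so stabilization of small-variation data beyond $L_c$ remains open. Below $L_c$, the input of Theorem 2 relies on an exact prediction of the incoming road, and its realization by output feedback is not addressed here.

## References

[1] A. Aw and M. Rascle, "Resurrection of 'second order' models of traffic flow," *SIAM J. Appl. Math.*, 60, 2000.

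[2] H. M. Zhang, "A non-equilibrium traffic model devoid of gas-like behavior," *Transp. Res. B*, 36, 2002.

[3] M. Herty and M. Rascle, "Coupling conditions for a class of second-order models for traffic flow," *SIAM J. Math. Anal.*, 38, 2006.

[4] H. Yu and M. Krstic, "Traffic congestion control for Aw–Rascle–Zhang model," *Automatica*, 100, 2019.

[5] H. Yu, J. Auriol and M. Krstic, "Simultaneous stabilization of traffic flow on two connected roads," arXiv:1910.13885, 2019.

[6] H. Yu, J. Auriol and M. Krstic, "Simultaneous downstream and upstream output-feedback stabilization of cascaded freeway traffic," *Automatica*, 136, 2022.

[7] N. Espitia, J. Auriol, H. Yu and M. Krstic, "Traffic flow control on cascaded roads by event-triggered output feedback," *Int. J. Robust Nonlinear Control*, 32, 2022.

[8] A. Braun, J. Auriol and L. Brivadis, "Stabilization of 1D linear hyperbolic balance laws by integral difference control and application to networks stabilization," arXiv:2607.21060, 2026.

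[9] H. Logemann, R. Rebarber and G. Weiss, "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop," *SIAM J. Control Optim.*, 34, 1996.

[10] J.-M. Coron, R. Vazquez, M. Krstic and G. Bastin, "Local exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system using backstepping," *SIAM J. Control Optim.*, 51, 2013.

[11] T. Strecker, O. M. Aamo and M. Cantoni, "Boundary feedback control of $2\times2$ quasilinear hyperbolic systems: predictive synthesis and robustness analysis," arXiv:2104.04581, 2021.

[12] M. Cao, M. Diagne, P. Shang and L. Yu, "Exponential stabilization of moving shockwave in ARZ traffic model via boundary control: explicit gains and arbitrary decay rate," arXiv:2604.01382, 2026.

[13] J.-M. Coron, S. Ervedoza, S. S. Ghoshal, O. Glass and V. Perrollaz, "Dissipative boundary conditions for $2\times2$ hyperbolic systems of conservation laws for entropy solutions in BV," *J. Differential Equations*, 262, 2017.

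[14] G. Bastin, J.-M. Coron and A. Hayat, "Global boundary stabilization of 1d systems of scalar conservation laws," arXiv:2604.05054, 2026.

[15] F. Ancona and A. Marson, "On the attainable set for scalar nonlinear conservation laws with boundary control," *SIAM J. Control Optim.*, 36, 1998.

[16] F. Ancona and G. M. Coclite, "On the attainable set for Temple class systems with boundary controls," *SIAM J. Control Optim.*, 43, 2005.

[17] A. Bressan and G. M. Coclite, "On the boundary control of systems of conservation laws," *SIAM J. Control Optim.*, 41, 2002.

[18] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[19] A. Aw, A. Klar, T. Materne and M. Rascle, "Derivation of continuum traffic flow models from microscopic follow-the-leader models," *SIAM J. Appl. Math.*, 63, 2002.

[20] C. M. Dafermos, "Generalized characteristics and the structure of solutions of hyperbolic conservation laws," *Indiana Univ. Math. J.*, 26, 1977.

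[21] A. Bressan, *Hyperbolic Systems of Conservation Laws: The One-Dimensional Cauchy Problem*, Oxford University Press, 2000.
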